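# Constructive Preference Elicitation with Two Query Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In constructive preference elicitation, a system learns a user's linear utility by synthesizing sets of configurations and observing her choices. If the user is only known to be *reasonable*, i.e. to pick better options more often, a query set may reveal nothing beyond the order of its members. Published guarantees for arbitrary feasible spaces then need either many rounds of synthesis or exponentially large sets.

We show that two rounds and quasi-polynomially many configurations suffice. For any feasible space and any real weights in the unit ball of $\mathbb R^d$, ordering two sets of size $\exp(O(\log^2(d/\varepsilon)))$, up to utility errors polynomially small in $\varepsilon/d$, yields a configuration with regret at most $\varepsilon$. For $\varepsilon=d^{-a}$ with $a>0$ fixed, we prove a matching lower bound, so the optimal size is $d^{\Theta(\log d)}$. In the same regime, a first set of size $d^C$, with $1\le C\le\log d$, calls for a second set whose size has logarithm $\Theta(C\log d)\,d^{\Theta(1/C)}$. These results concern the number of configurations shown, not running time.

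## Introduction

A constructive recommender assembles a product, such as a computer or a trip, out of components. The feasible products are described by constraints, and there may be exponentially or infinitely many of them. In each round the system synthesizes a query set and learns from the user's choices within it.

Dragone, Teso and Passerini (2018) studied this task for linear utilities and *reasonable* users, whose choice probabilities are ordered like their utilities but otherwise arbitrary. Their experiments indicate that larger query sets can save rounds, and they close by asking how the size of the set should be chosen and adapted. We study the extreme of this trade-off: how large must the sets be if the system may synthesize only once or twice? One set corresponds to a fixed questionnaire, and two sets to a fixed questionnaire with a personalized follow-up.

The answer depends on what is known about the user. Under a known Plackett–Luce model, choice frequencies reveal utility differences. A single set of at most $d+1$ configurations, affinely spanning the feasible space and shown often enough, therefore suffices. A reasonable user may reveal only an order. Since all queries must be feasible, the system cannot in general recover magnitudes by building nearly indifferent pairs.

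We make three contributions. First, we give an algorithm that needs only two query sets. It applies to any feasible space and any real weights in the unit ball, so it covers hybrid Boolean-numeric domains. It approximately orders the whole space.

Second, we prove that both sets can have size $\exp(O(\log^2(d/\varepsilon)))$. More generally, for inverse-polynomial $\varepsilon$ and $1\le C\le\log d$, a fixed set of $d^C$ configurations leaves at most $\exp(O(C\log d)\,d^{O(1/C)})$ candidates to distinguish.

Third, we prove matching lower bounds for inverse-polynomial $\varepsilon$. In that regime one set must have size $\exp(d^{\Omega(1)})$, while for two sets the optimal size is $d^{\Theta(\log d)}$.

## Related work

The Choice Perceptron (Dragone, Teso and Passerini 2018) builds a new query set after every choice. Its regret bound depends on constants describing the query strategy. Bayesian (Viappiani and Boutilier 2010) and max-margin (Teso, Passerini and Viappiani 2016) elicitation are also sequential. Batch selection of preference queries has been studied empirically (Bıyık and Sadigh 2018), and non-adaptive designs have been analyzed under known response models (Mukherjee et al. 2024).

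The closest work uses only ordinal information. Kane et al. (2017) introduced inference dimension for learning with comparisons. Building on it, Cohen-Addad et al. (2025) optimize an unknown linear function over any $\mathcal Y\subseteq\{0,1\}^d$ with $\tilde O(d^2)$ comparisons, and also treat approximate optimization over bounded sets. Their sieve repeatedly sorts a sample and discards the candidates that the sample rules out. It takes $O(\log|\mathcal Y|)$ rounds, a bound that can be linear in $d$. With only two rounds, this style of analysis gives sets of size about $|\mathcal Y|^{1/2}$.

Few-round comparison algorithms for unstructured items go back to Valiant (1975); see Agarwal, Ghuge and Nagarajan (2022) for dueling bandits. They examine every item. We know of no published subexponential bound for a constant number of rounds on arbitrary feasible spaces.

Our proofs borrow several tools. Barycentric spanners are from Awerbuch and Kleinberg (2008). Bounding a rank through high-order Taylor expansion is the idea behind the determinant method (Bombieri and Pila 1989), and is related to the method of multiplicities (Dvir et al. 2013). We control a smallest singular value through distances between rows, as in Rudelson and Vershynin (2008). The lower bound uses the polynomial designs of Nisan and Wigderson (1994), and hides one secret per round in the manner of Nemirovski (1994).

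## The Two-Set algorithm

We identify configurations with their feature vectors. The feasible space $\mathcal Y$ is any nonempty subset of the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. The utility is $u^*(y)=\langle w^*,y\rangle$, where $w^*$ is unknown and $\|w^*\|\le1$. The regret of $y$ is $\sup_{y'\in\mathcal Y}u^*(y')-u^*(y)$. Unmarked norms are Euclidean, $\log$ has base two, and $[k]=\{1,\dots,k\}$.

In each round the algorithm selects a finite set $\mathcal Q\subseteq\mathcal Y$ and receives an approximate ordering of it.

**Definition 1.** An ordering $y_1,\dots,y_k$ is *$\tau$-correct for $w$* if $\langle w,y_i\rangle\ge\langle w,y_j\rangle-\tau$ whenever $i<j$.

Choice feedback supplies such an ordering. Suppose a reasonable user is shown $\mathcal Q$ repeatedly and answers independently from a fixed distribution. Sorting by choice frequency then gives a $0$-correct ordering with probability tending to one.

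For a quantitative version, suppose she answers pairwise queries independently, and picks the better option with probability at least $\frac12+\gamma$ whenever the utility gap is at least $\tau/2$. Ask every pair in $\mathcal Q$ a total of $O(\gamma^{-2}\log(|\mathcal Q|/p))$ times, all in one batch. With probability at least $1-p$, no majority winner is worse than the loser by more than $\tau/2$. In any tournament, a vertex of maximum out-degree reaches every other vertex in at most two steps. Repeatedly removing such a vertex thus gives a $\tau$-correct ordering, as in Ajtai et al. (2016).

Fix a target regret $\varepsilon\in(0,1)$ and put$$N=\lceil 10d/\varepsilon\rceil,\qquad \delta=N^{-20}.$$
Write $\hat x$ for the vector $x$ with each coordinate rounded toward zero to a multiple of $\delta$. For $w,y$ in the unit ball, $\hat w$ and $\hat y$ are also in the unit ball, and
$$|\langle w,y\rangle-\langle\hat w,\hat y\rangle|\le2\sqrt d\,\delta. \tag{1}$$

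A *barycentric spanner* of a compact set of vectors is a basis of its span, chosen from the set, in which every member has coefficients in $[-1,1]$. By Cramer's rule, any basis of maximum volume is one.

**Algorithm 1: Two-Set$(\varepsilon,C)$, for an integer $1\le C\le N$.**

1. Choose $\mathcal Q^1\subseteq\mathcal Y$ such that the tensors $\hat y^{\otimes C}$, $y\in\mathcal Q^1$, form a barycentric spanner of the finite set $\{\hat y^{\otimes C}:y\in\mathcal Y\}$.
2. Obtain an ordering of $\mathcal Q^1$. Let $\mathcal K$ be the set of $w$ in the unit ball for which it is $\delta$-correct.
3. Choose a barycentric spanner $w_1,\dots,w_d$ of $\mathcal K$, and define $\psi(y)=(\langle\hat w_i,\hat y\rangle)_{i\in[d]}$.
4. Choose a maximal $\mathcal Q^2\subseteq\mathcal Y$ whose images under $\psi$ are pairwise at distance at least $1/N$.
5. Obtain an ordering of $\mathcal Q^2$ and recommend its first element.

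The set $\mathcal K$ is compact and contains the ball of radius $\delta/2$, so its spanner has $d$ elements. Every $\psi(y)$ lies in the finite grid
$$\Gamma=[-1,1]^d\cap\delta^2\mathbb Z^d.$$

## Theoretical Analysis

Throughout this section both orderings are $\delta$-correct for $w^*$. By maximality of $\mathcal Q^2$, each $y\in\mathcal Y$ has a representative $r(y)\in\mathcal Q^2$ with $\|\psi(y)-\psi(r(y))\|<1/N$. Members of $\mathcal Q^2$ represent themselves. Correctness follows quickly.

**Lemma 1.** *If $r(y)$ appears no later than $r(y')$ in the second ordering, then $u^*(y)\ge u^*(y')-\varepsilon$.*

*Proof.* Since $w^*\in\mathcal K$, it is a combination of the $w_i$ with coefficients in $[-1,1]$. By (1), for every $y$,
$$|u^*(y)-u^*(r(y))|\le\sum_{i=1}^d|\langle w_i,y-r(y)\rangle|\le\frac{\sqrt d}{N}+4d^{3/2}\delta\le\frac\varepsilon5.$$
Hence $u^*(y)\ge u^*(y')-2\varepsilon/5-\delta\ge u^*(y')-\varepsilon$. ∎

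The real task is to bound $|\mathcal Q^2|$. We begin by observing that utilities which agree on an ordering jointly take few substantially different values along it.

**Lemma 2.** *The set $\psi(\mathcal Q^1)$ is a union of at most $N/\delta$ clusters, each of diameter at most $N\delta$.*

*Proof.* Let $y_1,y_2,\dots$ be the first ordering, and let $f_i(t)=\min_{s\le t}\langle w_i,y_s\rangle$. Each $f_i$ is non-increasing with values in $[-1,1]$. Since $w_i\in\mathcal K$,
$$f_i(t)\le\langle w_i,y_t\rangle\le f_i(t)+\delta.$$
The vector $(\lfloor f_i(t)/\delta\rfloor)_{i\in[d]}$ changes at most $2d/\delta$ times. It therefore cuts the ordering into at most $N/\delta$ runs on which it is constant. Within a run, $\langle w_i,y_t\rangle$ varies by at most $2\delta$. By (1), each coordinate of $\psi$ varies by at most $6\sqrt d\,\delta$. The diameter is thus at most $6d\delta\le N\delta$. ∎

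The tensor spanner transfers this information from $\mathcal Q^1$ to all of $\mathcal Y$, but it may amplify errors by $d^C$. For $C$ of order $\log N$, this is far larger than $1/\delta$, so we cannot treat a cluster as a point. We instead expand around each cluster up to order $C/2$, leaving an error of order $\delta^{C/2}$. To keep the number of retained terms small, we first map each tensor factor to a space of low dimension.

**Definition 2.** For $m\in[d]$, an *$m$-sketch* is a map
$$T(z)=G_1z\otimes\dots\otimes G_Cz\in\mathbb R^{m^C},$$
where the $G_t$ are $m\times d$ matrices with entries in $[-1,1]$.

Sketches are used only in the analysis. Every sketch of $\psi(\mathcal Y)$ lies near a subspace of small dimension.

**Lemma 3.** *For every $m$-sketch $T$ there is a subspace $U$, with $\dim U\le N^{21}2^Cm^{C/2}$, such that $\operatorname{dist}(T(\psi(y)),U)\le N^{-7C}$ for all $y\in\mathcal Y$.*

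*Proof.* Pick a point $z_0$ in each cluster of Lemma 2, and write any point of that cluster as $z_0+h$. Each $G_t$ has operator norm at most $d$, so
$$\|G_tz_0\|\le N^2/2,\qquad \|G_th\|\le N^2\delta/2.$$
Expand $T(z_0+h)$ into $2^C$ terms, indexed by the set $I\subseteq[C]$ of factors that receive $h$.

For fixed $z_0$ and $I$, the term lies in a subspace of dimension at most $m^{|I|}$ that does not depend on $h$. Let $U$ be the sum of these subspaces over all clusters and all $I$ with $|I|<C/2$. There are at most $N^{21}$ clusters, which gives the dimension bound. The remaining terms have total norm at most
$$2^C(N^2/2)^C\delta^{C/2}=N^{-8C}.$$
Thus $T(\psi(y))$ is within $N^{-8C}$ of $U$ for every $y\in\mathcal Q^1$.

Finally, $T(\psi(y))$ is a linear function of $\hat y^{\otimes C}$. For any $y\in\mathcal Y$ it is therefore a combination, with coefficients in $[-1,1]$, of its values on $\mathcal Q^1$. Since $|\mathcal Q^1|\le d^C\le N^C$, the claim follows. ∎

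In the opposite direction, every large separated subset of the grid has a sketch that is robustly of high dimension.

**Lemma 4.** *Let $m\in[d]$, and let $Z\subseteq\Gamma$ consist of at least $N^{47Cm}$ points at pairwise distance at least $1/N$. Then there are an $m$-sketch $T$, an integer $n$ with $m^C/2\le n\le m^C$, points $z_1,\dots,z_n\in Z$ and vectors $P_1,\dots,P_n$ such that*
$$\langle P_\alpha,T(z_\beta)\rangle=\mathbb 1[\alpha=\beta],\qquad\|P_\alpha\|\le N^{6C}.$$

*Proof.* We describe a random splitting step and then iterate it.

*One step.* Let $X\subseteq Z$ have at least $N^{47m}$ points. Draw $x_1,\dots,x_m$ independently and uniformly from $X$. Independently, draw an $m\times d$ matrix $G$ whose entries are independent and uniform on $[-1,1]\cap N^{-3}\mathbb Z$. Define
$$H=[Gx_1,\dots,Gx_m],\qquad X_j=\{x\in X:Gx=Gx_j\}.$$
The step *succeeds* if $|X_j|\ge N^{-47m}|X|$ for all $j$, and $H$ is invertible with $\|H^{-1}\|_{\mathrm{op}}\le N^6$. Three estimates show that it fails with probability at most $1/(2C)$.

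(a) Each coordinate of $Gx$ is a multiple of $N^{-43}$ in $[-d,d]$, so $Gx$ takes at most $N^{44m}$ values. For each $j$, the probability that $|X_j|<N^{-44m-3}|X|$ is therefore at most $N^{-3}$.

(b) Fix a subspace of dimension at most $m$, and consider the points of $Z$ within $1/(4N)$ of it. Their projections are $1/(2N)$-separated and lie in a ball of radius $\sqrt d$. By comparing volumes, there are at most $(1+4N\sqrt d)^m\le N^{2m}$ such points. Hence, for each $j$, the probability that $x_j$ is within $1/(4N)$ of the span of the other sampled points is at most $N^{-3}$. If none of these events occurs, every unit vector $\nu\in\mathbb R^m$ satisfies
$$\Big\|\sum_j\nu_jx_j\Big\|_\infty\ge\frac{\|\nu\|_\infty}{4N\sqrt d}\ge\frac1{4Nd}\ge N^{-2}. \tag{2}$$

(c) Condition on points satisfying (2), and on all rows of $G$ except one, denoted $g$. Let $\nu$ be a unit vector orthogonal to the $m-1$ rows of $H$ that are now determined. The remaining row of $H$ has distance at least $|\langle g,\sum_j\nu_jx_j\rangle|$ from their span. By (2), some entry of $g$ has a coefficient of magnitude at least $N^{-2}$ in this inner product. With the other entries fixed, the inner product takes $2N^3+1$ equally likely values, spaced at least $N^{-5}$ apart. So the distance is less than $N^{-5}$ with probability at most $N^{-3}$.

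If this happens for no row, then $\|\xi^\top H\|\ge N^{-5}\|\xi\|_\infty\ge N^{-6}\|\xi\|$ for all $\xi$, which gives the bound on $H^{-1}$. The total failure probability is at most $3m/N^3\le1/(2C)$.

*The tree.* Build an $m$-ary tree of depth $C$, with the set $Z$ at its root. For $t=1,\dots,C$, draw a fresh matrix $G_t$. Apply the step at every node of depth $t-1$, using this common matrix, and give the sets $X_j$ to the node's children. These sets are always nonempty.

If the steps at all proper ancestors of a node of depth $t<C$ have succeeded, its set has at least $N^{47m(C-t)}\ge N^{47m}$ points. Its own step then fails with conditional probability at most $1/(2C)$. Call a leaf *good* if all $C$ steps above it succeed. Each leaf is good with probability at least $1/2$, so some outcome has $n\ge m^C/2$ good leaves. Fix that outcome, and let $T$ be the sketch given by $G_1,\dots,G_C$.

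For a good leaf $\alpha=(j_1,\dots,j_C)$, let $z_\alpha$ be any point of its set. Let $H_t$ be the matrix $H$ at its ancestor of depth $t-1$, and let $p_t$ be row $j_t$ of $H_t^{-1}$. Put $P_\alpha=p_1\otimes\dots\otimes p_C$, so that $\|P_\alpha\|\le N^{6C}$.

The vector $G_tz_\alpha$ is column $j_t$ of $H_t$, so $\langle P_\alpha,T(z_\alpha)\rangle=1$. If a good leaf $\beta$ first differs from $\alpha$ at step $t$, then $G_tz_\beta$ is a different column of the same $H_t$. The $t$-th factor of $\langle P_\alpha,T(z_\beta)\rangle$ is then zero. ∎

Comparing the last two lemmas bounds the second query set.

**Theorem 1.** *Let $\mathcal Y$ and $w^*$ lie in the unit ball of $\mathbb R^d$, and let $1\le C\le N=\lceil10d/\varepsilon\rceil$. If both orderings are $N^{-20}$-correct for $w^*$, then Algorithm 1 recommends a configuration with regret at most $\varepsilon$, and*
$$|\mathcal Q^1|\le d^C,\qquad\log|\mathcal Q^2|\le800\,C\,N^{42/C}\log N.$$
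*In particular, for $C=\lceil\log N\rceil$ both sets have size $\exp(O(\log^2(d/\varepsilon)))$.*

*Proof.* Lemma 1 bounds the regret, and the dimension of the tensor space bounds $|\mathcal Q^1|$. Set
$$m=\lfloor16N^{42/C}\rfloor+1\le17N^{42/C}.$$
It suffices to prove $|\mathcal Q^2|<N^{47Cm}$. If $m>d$, this follows from the volume bound $|\mathcal Q^2|\le(1+2N\sqrt d)^d\le N^{2d}$.

Suppose that $m\le d$ and $|\mathcal Q^2|\ge N^{47Cm}$. Apply Lemma 4 to $Z=\psi(\mathcal Q^2)$, and Lemma 3 to the resulting sketch. Let $\Pi$ be the orthogonal projection onto $U$. Each entry of the $n\times n$ matrix
$$\big(\langle P_\alpha,\Pi T(z_\beta)\rangle\big)_{\alpha,\beta}$$
differs from the corresponding entry of the identity by at most $N^{6C}N^{-7C}=N^{-C}$. Since $n\le d^C<N^C$, the matrix is strictly diagonally dominant and has rank $n$. Its rank is also at most $\dim U$. Therefore
$$m^C/2\le N^{21}2^Cm^{C/2}.$$
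This gives $m\le16N^{42/C}$, contradicting the choice of $m$. ∎

Lemma 1 orders the entire space, so it also handles later contexts that only add feasibility constraints, such as cities that a trip must visit. Recommending an admissible configuration with the earliest representative has regret at most $\varepsilon$ in every such context, without further queries.

## Limits of query selection

We now show that no strategy can do substantially better. The algorithm may be randomized, may recommend any feasible configuration, and learns after each round the exact order, including ties, of all configurations shown so far.

The bounds apply to choice feedback as well. Consider a user who picks an option with probability proportional to one plus the number of strictly worse options on offer. She is reasonable, and picks the better of two options with probability $2/3$. Her answers to any number of queries among the configurations shown can be simulated from their order.

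The construction has two secrets. The first round can discover only the first secret, and a small second set is unlikely to guess the other.

**A problem that is hard in one round.** Fix integers $n\ge1$ and $M\ge2$, and put $R=nM^2$ and $q=2n+4$. An *item* is a pair $(v,b)\in\{0,\dots,M-1\}^n\times\{0,1\}$, with attributes
$$x(v,b)=(1,\ v,\ \|v\|^2,\ b,\ bv,\ b\|v\|^2)\in\{0,\dots,R\}^q.$$
For a secret $v^*\in\{0,\dots,M-1\}^n$ and a sign $\sigma\in\{-1,1\}$, its value is
$$g(v,b)=\sigma b-2(1+Rb)\|v-v^*\|^2.$$
Expanding the square gives $g=\langle\omega,x\rangle$ for an integer vector $\omega$ with $\|\omega\|_\infty\le2R^2$. Also $|g|\le2R^2$.

The items $(v^*,0)$ and $(v^*,1)$ have values $0$ and $\sigma$. All other items with $b=0$ have values in $[-2R+2,-2]$, and all other items with $b=1$ have values at most $-2R-1$. Within each of these last two groups, the order is by distance from $v^*$. Thus $\sigma$ determines the best item, but affects only the comparison between $(v^*,0)$ and $(v^*,1)$.

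**Hiding it for one more round.** Fix an integer $D\ge1$. There are $J=\binom{q+D}{D}$ vectors $\lambda\in\mathbb Z_{\ge0}^q$ with $\|\lambda\|_1\le D$. Choose $\pi\in[J^2]^q$ such that their inner products $\langle\pi,\lambda\rangle$ are distinct. Such a vector exists because, for uniformly random $\pi$, each pair collides with probability at most $J^{-2}$. Put
$$B=5R^2D,\qquad\Omega=2BJ^2qRD,$$
and let $s$ be a prime with
$$s\ge2\Omega=20qR^3D^2J^2. \tag{3}$$

Encode each item by a fixed arrangement of tokens in $s$ positions, indexed by $\mathbb F_s$. Use $x_i$ tokens of type $i$ for each $i\in[q]$, and $\Omega-B\langle\pi,x\rangle$ tokens of type $0$. Leave the remaining positions empty. The number of tokens is greater than $D$ and at most $s$.

A configuration consists of an item and a *key* $\kappa$, which is a polynomial of degree at most $D$ over $\mathbb F_s$. Its features are Boolean. Feature $(j,e,i)$ indicates that $\kappa(j)=e$ and that position $j$ holds a token of type $i$. There are $s^2(q+1)\le s^3$ features, and they determine both the item and the key.

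The user has a secret key $\kappa^*$. Feature $(j,e,i)$ has weight zero unless $e=\kappa^*(j)$. In that case its weight is $1$ for $i=0$, and $B\pi_i+\omega_i$ for $i\in[q]$.

Feature vectors have norm at most $\sqrt s$, and weight vectors have norm at most $s^2$. Dividing by these bounds places both in the unit ball. Distinct utilities then differ by at least $s^{-5/2}>s^{-3}$.

**Lemma 5.** *Let $\kappa^*$, $v^*$ and $\sigma$ be independent and uniform. On the normalized instance, an algorithm whose two query sets have sizes at most $k_1$ and $k_2$ achieves regret at most $s^{-3}$ with probability at most*
$$\frac12+\frac{k_1}{s^{D+1}}+\frac{k_2}{M^n}.$$

*Proof.* We compute with unnormalized utilities. A configuration with key $\kappa^*$ collects the weight of all its tokens, so its utility is
$$\Omega-B\langle\pi,x\rangle+\langle B\pi+\omega,x\rangle=\Omega+g(v,b).$$

Any other key agrees with $\kappa^*$ in at most $D$ positions. Let $\lambda_0$ count the tokens of type $0$ in those positions, and let $\lambda$ count the other types. The utility is
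$$B\langle\pi,\lambda\rangle+\langle\omega,\lambda\rangle+\lambda_0,\qquad\text{where }|\langle\omega,\lambda\rangle+\lambda_0|\le2R^2D<B/2.$$
Two such configurations are ordered by $\langle\pi,\lambda\rangle$ if their vectors $\lambda$ differ, and by $\lambda_0$ otherwise. Their order therefore does not depend on $v^*$ or $\sigma$. Their utilities are at most $BJ^2D+B/2<\Omega-2R^2$, so they lie below every configuration with key $\kappa^*$.

Fix the algorithm's random bits. The first set contains a configuration with key $\kappa^*$ with probability at most $k_1/s^{D+1}$. If it does not, the second set is a function of $\kappa^*$ alone. It then contains a configuration with $v=v^*$ with probability at most $k_2/M^n$.

If neither event occurs, all feedback, and hence the recommendation, is independent of $\sigma$. The unique optimum changes with $\sigma$, so it is recommended with conditional probability at most $1/2$. Every other configuration has normalized regret greater than $s^{-3}$. ∎

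**Theorem 2.** *For every $a>0$ there is $c>0$ with the following property. For all sufficiently large $d$ and every integer $1\le C\le\log d$, there is a scaled Boolean feasible space in the unit ball of $\mathbb R^d$ on which any two-set algorithm with $k_1\le d^C$ that achieves regret at most $d^{-a}$ with probability at least $3/4$, for all weights in the unit ball, must have*
$$\log k_2\ge c\,C\,d^{c/C}\log d.$$

*Proof.* All constants may depend on $a$. Let $\theta=\min(a,1)/3$, and choose a prime $s\in[d^\theta/2,d^\theta]$. Put
$$D=\lceil2C/\theta\rceil,\qquad M=\lfloor s^{1/20}\rfloor,\qquad\mu=\ln M.$$
Then $s^3\le d$ and $s^{-3}\ge d^{-a}$. For large $d$ we also have $s^{D+1}\ge8d^C$. Moreover, $D=\Theta(C)$, $\mu=\Theta(\log d)$, and $D\le A\mu$ for a constant $A$.

We find $q_0$ such that $\binom{q+D}{D}\le M$ for all $q\le q_0$.

* If $D\le\mu/4$, take $q_0=De^{\mu/(2D)}$. Since $2e\le e^{\mu/(2D)}$,
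$$\binom{q+D}{D}\le\big(e(1+q_0/D)\big)^D\le\big(2e\cdot e^{\mu/(2D)}\big)^D\le e^\mu.$$
* If $D>\mu/4$, take $q_0=\eta\mu$, where the constant $\eta>0$ satisfies $\eta\ln(e(1+A/\eta))\le1$. Since $(e(1+D/q))^q$ increases with $q$,
$$\binom{q+D}{D}\le\big(e(1+D/q_0)\big)^{q_0}\le e^\mu.$$
In this case $C=\Theta(\log d)$, so $d^{1/C}=O(1)$.

In both cases $q_0\ge c'Cd^{c'/C}$ for a constant $c'>0$, and $q_0\to\infty$ uniformly in $C$. Take $n=\lfloor(q_0-4)/2\rfloor\ge q_0/3$, so that $q=2n+4\le q_0$.

Now $n,q,D\le J\le M$ and $R\le M^3$. The right side of (3) is thus at most $20M^{14}\le s$. The construction applies, and we pad it with zero features to dimension $d$. Lemma 5 gives
$$\tfrac34\le\tfrac12+\tfrac18+k_2/M^n.$$
Hence $\log k_2\ge n\log M-3$, which proves the claim. ∎

**Choosing the set sizes.** Together, the two theorems determine the cost of a two-round protocol.

**Corollary 1.** *Fix $a>0$. Consider the worst case over feasible spaces and weights in the unit ball of $\mathbb R^d$, with ordering feedback, target regret $d^{-a}$ and success probability $3/4$. For large $d$, with constants depending only on $a$:*

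1. *A single query set must have size $\exp(d^{\Omega(1)})$.*
2. *The least $k$ for which two sets of size at most $k$ suffice is $d^{\Theta(\log d)}$.*
3. *If the first set is limited to size $d^C$, for an integer $1\le C\le\log d$, the least sufficient size of the second has logarithm $\Theta(C\log d)\,d^{\Theta(1/C)}$.*

*Proof.* Theorem 1 gives the upper bounds, since $N=\Theta(d^{1+a})$. The lower bound in (3) is Theorem 2. For (1), apply that theorem with $C=1$ and an empty first set. For (2), take $C=\lfloor\log d\rfloor$. Either $k>d^C$, or Theorem 2 gives $\log k\ge c\lfloor\log d\rfloor\log d$. ∎

Part (2) also holds if we count pairwise choices asked in two non-adaptive batches. For the upper bound, use the majority procedure with $\tau=\delta$, for any known margin $\gamma\ge d^{-O(1)}$. For the lower bound, note that a batch of $t$ pairs contains at most $2t$ configurations.

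## Conclusion

A single opportunity to adapt changes the cost of eliciting a linear utility from a reasonable user. For inverse-polynomial regret on arbitrary bounded feasible spaces, the worst-case number of configurations falls from $\exp(d^{\Omega(1)})$ to $d^{\Theta(\log d)}$. The upper bound needs no integrality of the weights, no convexity of the space and no parametric response model. It also tolerates arbitrary answers on polynomially small utility gaps.

The result is informational. Its constants are large, and we do not claim that the sets can be computed efficiently. We have not determined the trade-off when the first set is much larger than $d^{\log d}$, nor the optimal sizes for three or more sets.
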